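\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{rmk}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\oP}{o_{\mathbb P}}
\newcommand{\OP}{O_{\mathbb P}}
\newcommand{\toP}{\overset{\mathbb P}{\longrightarrow}}
\newcommand{\tod}{\overset{d}{\longrightarrow}}
\newcommand{\e}{\mathrm e}
\newcommand{\im}{\mathrm i}
\newcommand{\id}{\mathrm I_q}
\newcommand{\eps}{\varepsilon}
\newcommand{\G}{\mathcal G_0}
\newcommand{\bd}{\boldsymbol d}
\newcommand{\hd}{\widehat{\boldsymbol d}}
\newcommand{\hte}{\widehat\theta}
\newcommand{\fim}{\hfill$\blacksquare$}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\pim}{Im}
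\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{\bf A Short Proof of Asymptotic Normality for a Semiparametric Estimator of Multivariate Long Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the central limit theorem of Pumi and Lopes (2013) for Gaussian semiparametric estimators built from a general estimator of the spectral density matrix. Lindeberg's replacement method turns the score into a sum of independent exponential variables. The estimating equations are then linearized, entry by entry, with the scalar mean value theorem. The proof needs no preliminary rate of convergence, no Hessian and no martingale central limit theorem, and it dispenses with two of the original assumptions. We also give brief proofs of consistency and of the fact that the ordinary periodogram meets our hypotheses.
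\end{abstract}

\section{Introduction}

Gaussian semiparametric, or local Whittle, estimation of a memory parameter originates with K\"unsch (1987), and its large sample theory with Robinson (1995b). For vector series, Lobato (1999) studied a two-step estimator. Shimotsu (2007, theorem 3) found the limit law of the minimizer of Lobato's objective function when the cross spectra have a non-zero phase at the origin. Models with unknown phase are treated in Robinson (2008) and D\"uker and Pipiras (2019). Pumi and Lopes (2013), henceforth PL, replace the periodogram in Lobato's objective function by a general spectral density estimator. Their main result, theorem 4.1, says that Shimotsu's limit law persists when this estimator is close, in the sense of partial sums, to the filtered periodogram of the innovations.

The proof in PL is a reduction to Shimotsu's, which follows the plan of Robinson (1995b) and Lobato (1999). The complete argument has three parts. The score is approximated by a martingale, whose conditional variance and Lindeberg condition are controlled by estimates of trigonometric sums. The consistency proof is then repeated quantitatively, to place the estimator within $o(\log(n)^{-4})$ of the true value. Finally, the Hessian is shown to converge on that shrinking neighborhood.

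Our purpose is to replace this argument by a much shorter one. For the first part, we exchange the innovations for Gaussian ones, one at a time. Parseval's identity bounds the cost of the exchange, and for Gaussian noise the periodogram ordinates are exactly independent. For the other two parts, we use that each entry of the matrix in the objective function depends on a single real variable. After the log-frequencies are centered, these scalar functions are well behaved on a \emph{fixed} interval. The second part then disappears, and the third becomes one application of the mean value theorem. The only non-elementary tools are Burkholder's inequality and Lyapunov's theorem for independent variables.

The ingredients have precedents. The replacement method is due to Lindeberg (1922). It was applied to multilinear forms by Rotar' (1979) and Mossel, O'Donnell and Oleszkiewicz (2010). For scalar i.i.d.\ noise, a counterpart of our Lemma \ref{clt} is lemma 2.2 in Giraitis and Koul (2013), who deduce it from a general limit theorem for quadratic forms. Giraitis, Taniguchi and Taqqu (2017) give such a theorem for martingale differences. Centered logarithms already appear in the score in Robinson (1995b), and Dalla, Giraitis and Hidalgo (2006) expand the univariate estimator in terms of such weights. Our contribution is the resulting complete proof for the multivariate estimator.

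Section 2 fixes the notation, and Section 3 deals with consistency. Section 4 contains the main theorem, and Section 5 treats the ordinary periodogram. Section 6 concludes. Proofs are collected in Appendix A. The proof of the main theorem consists of A.2--A.4 and does not depend on Sections 3 and 5.

\section{Preliminaries}

We write $M'$ for the transpose of a matrix, $M^*$ for its conjugate transpose, $\|M\|$ for its Euclidean (Frobenius) norm and $\odot$ for the entrywise product. The letter $K$ stands for finite constants that do not depend on $n$ or on running indices. For $\lambda>0$ and $\bd\in\R^q$, put $\lambda^{\bd}:=\diag(\lambda^{d_1},\dots,\lambda^{d_q})$.

Let $\{X_t\}$ be a weakly stationary process in $\R^q$ whose spectral density matrix $f$ satisfies
\begin{equation}\label{model}
\lambda^{\bd_0}f(\lambda)\lambda^{\bd_0}\longrightarrow\Gamma,\qquad\text{as }\lambda\to0^+,
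\end{equation}
where $\bd_0=(d_1^0,\dots,d_q^0)'\in(-1/2,1/2)^q$ and $\Gamma$ is Hermitian positive definite. Then $\G:=\re\Gamma$ is symmetric positive definite and $g_0:=\pim\Gamma$ is antisymmetric. The model of PL is the case $\Gamma_{rs}=\e^{\im\pi(d_r^0-d_s^0)/2}G_0^{rs}$, with $G_0$ real, symmetric and positive definite.

Let $f_n$ be an estimator of $f$ computed from $X_1,\dots,X_n$. Let $\lambda_j:=2\pi j/n$, and let $m\to\infty$ with $m/n\to0$. With $\ell:=m^{-1}\sum_{j=1}^m\log\lambda_j$, define
\begin{equation}\label{obj}
\widehat G(\bd):=\frac1m\sum_{j=1}^m\re\big[\lambda_j^{\bd}f_n(\lambda_j)\lambda_j^{\bd}\big],\qquad
S(\bd):=\log\det\widehat G(\bd)-2\ell\sum_{r=1}^qd_r,
\end{equation}
with $S:=+\infty$ where the determinant is not positive. The estimator $\hd$ is a measurable minimizer of $S$ over a set $\Theta\subseteq\R^q$ containing $\bd_0$. Equation (2.9) of PL is misprinted with $-\bd$ in the exponents. The sign in \eqref{obj} is Lobato's, and it is the one used in the proofs of PL.

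It is convenient to standardize by setting
\[
Y_j:=\lambda_j^{\bd_0}f_n(\lambda_j)\lambda_j^{\bd_0},\qquad \nu_j:=\log\lambda_j-\ell,\qquad
T_k(z):=\frac1m\sum_{j=1}^m\nu_j^k\,\e^{z\nu_j}\re Y_j\quad(z\in\R),
\]
so that $\sum_j\nu_j=0$ and $dT_k/dz=T_{k+1}$. For $\theta:=\bd-\bd_0$, let $H(\theta)$ be the matrix with entries $H(\theta)_{rs}:=T_0(\theta_r+\theta_s)_{rs}$. Then
\begin{equation}\label{center}
\widehat G(\bd)_{rs}=\e^{\ell(\theta_r+\theta_s)}H(\theta)_{rs}\qquad\text{and}\qquad
S(\bd)=\log\det H(\theta)-2\ell\sum_{r=1}^qd_r^0 .
\end{equation}
Hence $\hte:=\hd-\bd_0$ minimizes $\log\det H$ over $\Theta-\bd_0$.

\section{Asymptotic Theory: Consistency}

The main theorem takes consistency as a hypothesis. The following conditions are enough to secure it.
\begin{itemize}
\item Assumption \textbf{C1}. With probability tending to one, $\re Y_1,\dots,\re Y_m$ are symmetric positive semidefinite.
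\item Assumption \textbf{C2}. For every $x\in(0,1]$, $\ m^{-1}\sum_{j\le xm}\re Y_j\toP x\,\G$.
\end{itemize}

\begin{rmk}
The consistency proofs in PL use \textbf{C1} tacitly. Their hypotheses, understood uniformly over the frequencies involved, imply \textbf{C2}. In their theorem 3.1, $f_n(\lambda_j)-f(\lambda_j)=\oP(n^{-\beta})$ and $\bd_0\in[-\beta/2,0]^q$, so $\max_j\|Y_j-\Gamma\|=\oP(1)$. In their theorem 3.2, the partial sums of $\e^{\im\lambda_j(d_r^0-d_s^0)/2}(Y_j)_{rs}-\Gamma_{rs}$ are in particular $\oP(m)$, and summation by parts removes the exponential factor.
\end{rmk}

\begin{theorem}\label{cons}
If $\Theta$ is bounded and Assumptions \textbf{C1}--\textbf{C2} hold, then $\hd\toP\bd_0$.
\end{theorem}

The proof uses two devices from Shimotsu (2007), namely Oppenheim's inequality and the removal of the lowest frequencies. Applying both at once avoids the customary division of the parameter space into two regions.

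\section{Asymptotic Distribution}

We work under the following conditions.
\begin{itemize}
\item Assumption \textbf{N1}. For some $a>0$, $\ \lambda^{\bd_0}f(\lambda)\lambda^{\bd_0}=\Gamma+O(\lambda^a)$ as $\lambda\to0^+$.
\item Assumption \textbf{N2}. We have $X_t-\E X_t=\sum_{k\ge0}A_k\eps_{t-k}$, with $\sum_k\|A_k\|^2<\infty$ and
\[
\E(\eps_t\mid\mathcal F_{t-1})=0,\qquad \E(\eps_t\eps_t'\mid\mathcal F_{t-1})=\id,\qquad \sup_t\E\|\eps_t\|^4<\infty,
\]
where $\mathcal F_t:=\sigma(\eps_s:s\le t)$. Thus $f=AA^*/2\pi$, with $A(\lambda):=\sum_kA_k\e^{\im k\lambda}$.
\item Assumption \textbf{N3}. As $n\to\infty$, $\ \sqrt m\,(m/n)^a+\log(n)/\sqrt m\to0$.
\end{itemize}
To state the condition on $f_n$, let
\[
u_j:=\frac1{\sqrt n}\sum_{t=1}^n\eps_t\e^{\im t\lambda_j},\qquad B_j:=\frac{\lambda_j^{\bd_0}A(\lambda_j)}{\sqrt{2\pi}},\qquad b_j:=B_ju_j,\qquad R_j:=Y_j-b_jb_j^* .
\]
The periodogram of the innovations is $I_\eps(\lambda_j)=u_ju_j^*/2\pi$.
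\begin{itemize}
\item Assumption \textbf{N4}. $\ \rho_n:=\max_{v\le m}\big\|\sum_{j=1}^vR_j\big\|=\oP(\sqrt m/\log m)$.
\end{itemize}

\begin{rmk}\label{compare}
The hypotheses of theorem 4.1 in PL imply \textbf{N1}--\textbf{N4}. Their assumption B1 reads
\[
\lambda^{d_r^0+d_s^0}f_{rs}(\lambda)=\e^{\im(\pi-\lambda)(d_r^0-d_s^0)/2}G_0^{rs}+O(\lambda^\alpha),
\]
which gives \textbf{N1} with $a=\min\{\alpha,1\}$. Their B2 gives \textbf{N2}. Here, as usual, the finite fourth moment of the process is understood as a bound valid for all $t$. (The result of Shimotsu on which PL rely assumes more, namely constant fourth moments.) Their B4 requires $m^{1+2\alpha}\log(m)^2/n^{2\alpha}\to0$ and $\log n=o(m^\delta)$ for every $\delta>0$. It is imposed for the $\alpha$ of B1 and for $\alpha=1$, so it gives \textbf{N3}. Finally, their condition (4.1), a bound on the moduli of complex sums, is
\[
\max_{v\le m}\Big|\sum_{j=1}^v\big[f_n(\lambda_j)-A(\lambda_j)I_\eps(\lambda_j)A(\lambda_j)^*\big]_{rs}\Big|=\oP\Big(\frac{m^2}{n^{1+|c|}}\Big),\qquad c:=d_r^0+d_s^0 .
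\]
Multiplying the $j$-th term by $\lambda_j^c$ gives $(R_j)_{rs}$. These weights are monotone in $j$ and, for large $n$, at most $n^{|c|}$. Summation by parts yields $\rho_n=\oP(m^2/n)$, and $m^2/n=o(\sqrt m/\log m)$ by B4 with $\alpha=1$. Assumptions B3 and B5 of PL, on the derivative of $A$ and on its limit at the origin, are not needed.
\end{rmk}

The first lemma is the only distributional limit that we have to prove.

\begin{lemma}\label{clt}
Let \textbf{N2} hold and $m/n\to0$. Let $C_1,\dots,C_m$ be non-random Hermitian $q\times q$ matrices, depending on $n$, such that $\max_j\|C_j\|\to0$ and $\sum_j\|C_j\|^2\to\sigma^2\in[0,\infty)$. Then
\[
Q:=\sum_{j=1}^m\big(u_j^*C_ju_j-\tr C_j\big)\tod N(0,\sigma^2).
\]
\end{lemma}

The second describes the functions $T_k$ near zero.

\begin{lemma}\label{avg}
Let \textbf{N1}--\textbf{N4} hold and set $(\mu_0,\mu_1,\mu_2):=(1,0,1)$.
\begin{itemize}
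\item[\rm(a)] For $k=0,1,2$ and any random $\delta_n\ge0$ with $\delta_n\toP0$, $\ \sup_{|z|\le\delta_n}\|T_k(z)-\mu_k\G\|\toP0$.
\item[\rm(b)] We have $\sqrt m\,T_1(0)=M_n+\oP(1)$, where $M_n$ is real symmetric and
\[
\tr(WM_n)\tod N\big(0,\tr(W\Gamma W\Gamma)\big)
\]
for every real symmetric $W$. In particular, $M_n=\OP(1)$.
\end{itemize}
\end{lemma}

By Remark \ref{compare}, the next result contains theorem 4.1 of PL.

\begin{theorem}\label{main}
Let Assumptions \textbf{N1}--\textbf{N4} hold, let $\bd_0$ be interior to $\Theta$, and suppose that $\hd\toP\bd_0$. Then
\[
\sqrt m\,(\hd-\bd_0)\tod N(0,\Omega),\qquad \Omega:=\tfrac12J^{-1}\Sigma J^{-1},
\]
where $J:=\G\odot\G^{-1}+\id$ and
\[
\Sigma:=J+(\G^{-1}g_0\G^{-1})\odot g_0-(\G^{-1}g_0)\odot(\G^{-1}g_0)' .
\]
Moreover, $\widehat G(\hd)\toP\G$.
\end{theorem}

\begin{rmk}
That $\bd_0$ is interior is implicit in PL, whose proof starts from the vanishing of the gradient at $\hd$. It cannot be omitted: if $\bd_0$ lies on a face of a box $\Theta$, one coordinate of $\hd-\bd_0$ has a fixed sign.
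\end{rmk}

\section{The Ordinary Periodogram}

A condition such as \textbf{N4} is part of the hypothesis in PL. To recover the theorem of Shimotsu (2007) as well, we check it for the periodogram $I_n:=w_nw_n^*$, where $w_n(\lambda):=(2\pi n)^{-1/2}\sum_{t=1}^nX_t\e^{\im t\lambda}$. Only here do we need the usual smoothness condition on $A$.
\begin{itemize}
\item Assumption \textbf{N5}. The function $A$ is differentiable on an interval $(0,\delta)$, and $\|\lambda^{\bd_0}\,dA/d\lambda\|=O(1/\lambda)$ as $\lambda\to0^+$.
\end{itemize}

\begin{prop}\label{per}
Let $f_n=I_n$, and let \textbf{N1}--\textbf{N3} and \textbf{N5} hold. Then $\rho_n=\OP(\log(m)^2)$, and \textbf{N4}, \textbf{C1} and \textbf{C2} are satisfied. Hence the conclusions of Theorem \ref{main} hold whenever $\Theta$ is bounded and $\bd_0$ is interior to it.
\end{prop}

For scalar series with i.i.d.\ innovations, Giraitis and Koul (2013, lemma 2.1) obtain a bound of order $\log(n)^2$ for a weighted sum of such errors. We borrow their way of bounding the variance of a quadratic form. The second moment estimate in our proof is a version of theorem 2 in Robinson (1995a).

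\section{Conclusions}

The limit theorem of Pumi and Lopes (2013) follows from a replacement argument for the innovations and a mean value expansion of $q^2$ scalar functions. The proof allows any phase in $\Gamma$, and it requires nothing of the conditional third and fourth moments. Differentiability of the transfer function plays no role in the theorem itself. It enters only when the condition on $f_n$ is verified for the periodogram.

\appendix
\section*{Appendix A: Proofs}
\setcounter{section}{1}
\setcounter{equation}{0}

We first record some facts about the weights. The $\nu_j$ increase with $j$, and $|\nu_j|\le\log m$. Also $\nu_j=\log(j/m)+\gamma_m$, where $\gamma_m:=\log m-m^{-1}\log m!$ lies in $[0,1]$ and tends to $1$. Hence $|\nu_j|^k\e^{|\nu_j|/4}\le K(m/j)^{1/2}$ for each fixed $k\ge0$, and
\begin{equation}\label{weights}
\frac1m\sum_{j=1}^m|\nu_j|^k\e^{|\nu_j|/4}=O(1),\qquad \frac1m\sum_{j=1}^m\nu_j^2\longrightarrow\int_0^1(1+\log x)^2dx=1 .
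\end{equation}
If $\varphi$ is continuously differentiable on an interval $\mathcal I$ containing $\nu_h,\dots,\nu_m$, summation by parts gives, for any matrices $E_j$,
\begin{equation}\label{abel}
\Big\|\sum_{j=h}^m\varphi(\nu_j)E_j\Big\|\le\Big(2\sup_{\mathcal I}|\varphi|+\int_{\mathcal I}\Big|\frac{d\varphi}{dx}\Big|\,dx\Big)\max_{v\le m}\Big\|\sum_{j=1}^vE_j\Big\| .
\end{equation}

\subsection{Proof of Theorem \ref{cons}}

Fix $\delta>0$ and a compact set $\mathcal K\not\ni0$ containing all $\theta\in\Theta-\bd_0$ with $\|\theta\|\ge\delta$. For $\kappa\in[0,1)$, let $\psi_\kappa(z):=\int_\kappa^1\e^{z(1+\log x)}dx$. Since $\int_0^1(1+\log x)dx=0$, Jensen's inequality gives $\psi_0(z)\in(1,\infty]$ for $z\ne0$, while $\psi_0(0)=1$. The open sets $\{\theta:\prod_r\psi_\kappa(2\theta_r)>1\}$, $\kappa>0$, therefore increase as $\kappa\downarrow0$ and cover $\mathcal K$. By compactness, there are $\kappa>0$ and $c>1$ with $\prod_r\psi_\kappa(2\theta_r)\ge c$ on $\mathcal K$.

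By \textbf{C1}, we may assume that $H(\theta)$ is a sum of $m$ positive semidefinite matrices. Let $H_\kappa(\theta)$ be the part of the sum with $j>\kappa m$, so that $\det H\ge\det H_\kappa$. The partial sums in \textbf{C2} are monotone in $x$ and have a continuous limit, so they converge uniformly in $x$. Apply \eqref{abel} with $\mathcal I=[\log\kappa,1]$, $\varphi(x)=\e^{(\theta_r+\theta_s)x}$ and $E_j=\re Y_j-\G$, and pass to the limit in the remaining Riemann sum. Uniformly on $\mathcal K$, this gives
\[
H_\kappa(\theta)\toP\G\odot\Psi(\theta),\qquad \Psi(\theta)_{rs}:=\psi_\kappa(\theta_r+\theta_s).
\]
Oppenheim's (1930) inequality states that $\det(U\odot V)\ge\det U\prod_rV_{rr}$ for positive semidefinite $U$ and $V$. As $\Psi(\theta)$ is a Gram matrix, $\inf_{\mathcal K}\det H\ge c\det\G-\oP(1)$. On the other hand, $\det H(0)\toP\det\G>0$ by \textbf{C2}. Thus $\mathbb P(\hte\in\mathcal K)\to0$. \fim

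\subsection{Proof of Lemma \ref{clt}}

Take $n>2m$. Suppose first that the $\eps_t$ are i.i.d.\ $N(0,\id)$. By orthogonality of the Fourier basis, the $u_j$ are then independent standard complex Gaussian vectors. Diagonalizing each $C_j$ gives $Q=\sum_l\omega_l(\chi_l-1)$, where the $\chi_l$ are independent standard exponential variables and the $\omega_l$ are the eigenvalues of $C_1,\dots,C_m$. Since $\sum_l\omega_l^2\to\sigma^2$ and $\max_l|\omega_l|\to0$, the claim follows from Lyapunov's theorem, or from Chebyshev's inequality if $\sigma=0$.

In the general case, put $c_h:=n^{-1}\re\sum_jC_j\e^{\im h\lambda_j}$, so that $c_{-h}=c_h'$ and
\[
Q=\sum_{t=1}^n(\eps_t'c_0\eps_t-\tr c_0)+F(\eps_1,\dots,\eps_n),\qquad F(y_1,\dots,y_n):=\sum_{s\ne t}y_s'c_{t-s}y_t .
\]
The Cauchy--Schwarz inequality and Parseval's identity give, for every $t$,
\begin{equation}\label{parseval}
\|c_0\|^2\le\frac{Km}{n^2},\qquad \sum_{s=1}^n\|c_{s-t}\|^2\le\frac1n\sum_{j=1}^m\|C_j\|^2\le\frac Kn .
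\end{equation}
The first sum in $Q$ consists of martingale differences, so its second moment is at most $Kn\|c_0\|^2\to0$. This holds for Gaussian innovations too. It therefore suffices to compare $F(\eps_1,\dots,\eps_n)$ with $F(Z_1,\dots,Z_n)$, where the $Z_t$ are i.i.d.\ $N(0,\id)$ and independent of $\{\eps_t\}$.

The function $F$ is affine in each argument:
\[
F(\eps_1,\dots,\eps_{t-1},y,Z_{t+1},\dots,Z_n)=U_t+V_t'y,\qquad V_t:=2\sum_{s<t}c_{s-t}\eps_s+2\sum_{s>t}c_{s-t}Z_s .
\]
Both $U_t$ and $V_t$ are measurable with respect to $\mathcal H_t:=\mathcal F_{t-1}\vee\sigma(Z_s:s>t)$. Given $\mathcal H_t$, both $y=\eps_t$ and $y=Z_t$ have mean $0$ and covariance $\id$. For martingale differences $y_s$, Burkholder's (1973) inequality and Minkowski's inequality give $\E\|\sum_sy_s\|^4\le K\big(\sum_s(\E\|y_s\|^4)^{1/2}\big)^2$. Hence $\E\|V_t\|^4\le Kn^{-2}$ by \eqref{parseval}. For either choice of $y$, we have $\E(\|V_t\|^4\|y\|^2)=q\,\E\|V_t\|^4$, and H\"older's inequality yields
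\[
\E|V_t'y|^{8/3}\le\big(\E\|V_t\|^4\|y\|^2\big)^{2/3}\big(\E\|y\|^4\big)^{1/3}\le Kn^{-4/3}.
\]
Fix $\tau\in\R$ and expand the last factor of $\e^{\im\tau U_t}\e^{\im\tau V_t'y}$, using
\[
|\e^{\im x}-1-\im x+x^2/2|\le\min\{x^2,|x|^3\}\le|x|^{8/3}.
\]
Conditioning on $\mathcal H_t$ shows that the terms of order at most two have the same expectation for $y=\eps_t$ as for $y=Z_t$. Summing over $t$, we get
\[
\big|\E\e^{\im\tau F(\eps_1,\dots,\eps_n)}-\E\e^{\im\tau F(Z_1,\dots,Z_n)}\big|\le K|\tau|^{8/3}n^{-1/3}\longrightarrow0,
\]
and the lemma follows from the Gaussian case. \fim

\subsection{Proof of Lemma \ref{avg}}

By \textbf{N1}, $\Gamma_j:=B_jB_j^*=\Gamma+O((m/n)^a)$ uniformly in $j\le m$. In particular, $\E\|b_j\|^2=\|B_j\|^2\le K$. We use the decomposition
\begin{equation}\label{split}
Y_j=R_j+\Gamma_j+(b_jb_j^*-\Gamma_j).
\end{equation}
For real symmetric $W$,
\begin{equation}\label{trace}
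\tr\big(W\re[b_jb_j^*-\Gamma_j]\big)=u_j^*(B_j^*WB_j)u_j-\tr(B_j^*WB_j),
\end{equation}
so Lemma \ref{clt} applies to weighted sums of the last term of \eqref{split}.

(a) We may assume $\delta_n\le1/4$. Apply \eqref{abel} with $\varphi(x)=x^k\e^{zx}$ on $[-\log m,\log m]$. Uniformly in $|z|\le1/4$, the $R_j$ contribute at most $Km^{-3/4}\log(m)^3\rho_n=\oP(1)$ to $T_k(z)$. In the contribution of the $b_jb_j^*$, replacing $z$ by $0$ costs at most
\[
\frac{\delta_n}m\sum_{j=1}^m|\nu_j|^{k+1}\e^{|\nu_j|/4}\|b_j\|^2=\delta_n\OP(1)=\oP(1),
\]
by \eqref{weights} and Markov's inequality. Next, $m^{-1}\sum_j\nu_j^k\re[b_jb_j^*-\Gamma_j]\toP0$, by \eqref{trace} and Lemma \ref{clt} with $C_j=m^{-1}\nu_j^kB_j^*WB_j$ and $\sigma=0$. Finally, $m^{-1}\sum_j\nu_j^k\re\Gamma_j\to\mu_k\G$ by \eqref{weights}.

(b) Insert \eqref{split} into $\sqrt m\,T_1(0)=m^{-1/2}\sum_j\nu_j\re Y_j$. By \eqref{abel} and \textbf{N4}, the $R_j$ contribute $O(\rho_n\log(m)/\sqrt m)=\oP(1)$. Since $\sum_j\nu_j=0$, the $\Gamma_j$ contribute $O(\sqrt m\,(m/n)^a)=o(1)$, by \eqref{weights} and \textbf{N3}. What is left is
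\[
M_n:=\frac1{\sqrt m}\sum_{j=1}^m\nu_j\re[b_jb_j^*-\Gamma_j].
\]
The matrices $C_j:=m^{-1/2}\nu_jB_j^*WB_j$ satisfy $\max_j\|C_j\|\le K\log(m)/\sqrt m\to0$ and
\[
\sum_{j=1}^m\|C_j\|^2=\frac1m\sum_{j=1}^m\nu_j^2\tr(W\Gamma_jW\Gamma_j)\longrightarrow\tr(W\Gamma W\Gamma).
\]
The claim follows from \eqref{trace} and Lemma \ref{clt}. \fim

\subsection{Proof of Theorem \ref{main}}

Write $P:=\G^{-1}$, $x_n:=\sqrt m\,\hte$ and $D:=\diag(x_n)$. For $k=0,1$, let $\widehat H_k$ be the matrix with entries $T_k(\hte_r+\hte_s)_{rs}$. Lemma \ref{avg}(a), with $\delta_n=2\|\hte\|$, gives $\widehat H_0=H(\hte)\toP\G$. The mean value theorem, applied to each entry of $T_1$, and both parts of the lemma give
\begin{equation}\label{linear}
\sqrt m\,\widehat H_1=M_n+D\G+\G D+\oP(1)(1+\|x_n\|).
\end{equation}
With probability tending to one, $\hd$ is interior to $\Theta$ and $\det\widehat H_0>0$, so the gradient of $\log\det H$ vanishes at $\hte$. Since $\theta_r$ enters only the $r$-th row and the $r$-th column of $H$, this says that
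\[
\big(\widehat H_1\widehat H_0^{-1}+\widehat H_0^{-1}\widehat H_1\big)_{rr}=0,\qquad r=1,\dots,q .
\]
Substitute \eqref{linear} and $\widehat H_0^{-1}=P+\oP(1)$. The leading terms of the two products are transposes of each other, and the diagonal of $P(D\G+\G D)$ is the vector $Jx_n$. Writing $\xi_n$ for the diagonal of $PM_n$, we obtain
\[
\xi_n+Jx_n=\oP(1)(1+\|x_n\|).
\]
The entrywise product of positive definite matrices is positive definite, so $J$ is invertible. As $\xi_n=\OP(1)$, it follows that $x_n=\OP(1)$, and then that $x_n=-J^{-1}\xi_n+\oP(1)$.

It remains to identify the limit of $\xi_n$. For $\eta\in\R^q$, let $L:=\diag(\eta)$ and $W:=(LP+PL)/2$. Then $\eta'\xi_n=\tr(WM_n)$. By Lemma \ref{avg}(b), this is asymptotically centered normal with variance
\begin{align*}
\tr(W\Gamma W\Gamma)&=\tfrac12\re\big[\tr(L\,P\Gamma\,L\,P\Gamma)+\tr(L\,P\Gamma P\,L\,\Gamma)\big]\\
&=\tfrac12\,\eta'\re\big[(P\Gamma)\odot(P\Gamma)'+(P\Gamma P)\odot\Gamma'\big]\eta=\tfrac12\,\eta'\Sigma\eta .
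\end{align*}
The second equality uses $\tr(LULV)=\eta'(U\odot V')\eta$. The third uses $P\Gamma=\id+\im Pg_0$, $P\Gamma P=P+\im Pg_0P$ and $\Gamma'=\G-\im g_0$. By the Cram\'er--Wold device, $\xi_n\tod N(0,\Sigma/2)$, and so $x_n\tod N(0,\Omega)$.

Finally, $\ell\,\hte=\OP(\log(n)/\sqrt m)=\oP(1)$ by \textbf{N3}. Hence \eqref{center} and $H(\hte)\toP\G$ give $\widehat G(\hd)\toP\G$. \fim

\subsection{Proof of Proposition \ref{per}}

Let $\zeta_j:=\lambda_j^{\bd_0}w_n(\lambda_j)-b_j$, so that $R_j=\zeta_j\zeta_j^*+\zeta_jb_j^*+b_j\zeta_j^*$. Put
\[
\Delta_j(\lambda):=\frac{\lambda_j^{\bd_0}\big(A(\lambda)-A(\lambda_j)\big)}{\sqrt{2\pi}},\qquad \Phi_n(x):=\frac1{2\pi n}\Big|\sum_{t=1}^n\e^{\im tx}\Big|^2 .
\]
For $|x|\le3\pi/2$, we have $\Phi_n(x)\le K\min\{n,1/(nx^2)\}$. The mean of $X_t$ does not affect $w_n(\lambda_j)$, and the spectral representation of $\{\eps_t\}$ gives
\[
\E\|\zeta_j\|^2=\int_{-\pi}^\pi\|\Delta_j(\lambda)\|^2\Phi_n(\lambda-\lambda_j)\,d\lambda,\qquad
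\E\,\zeta_ju_j^*=\int_{-\pi}^\pi\Delta_j(\lambda)\Phi_n(\lambda-\lambda_j)\,d\lambda .
\]
We bound $\int\|\Delta_j\|^p\Phi_n$ for $p=1,2$, with $\delta$ small and fixed and $n$ large. Where $|\lambda-\lambda_j|\le\lambda_j/2$, \textbf{N5} gives $\|\Delta_j\|^p\le K|\lambda-\lambda_j|/\lambda_j$, so this range contributes at most $K\log(j+1)/j$. Elsewhere, $\Phi_n(\lambda-\lambda_j)\le Kn^{-1}(|\lambda|+\lambda_j)^{-2}$ and $\|\Delta_j\|^p\le K(1+\|\lambda_j^{\bd_0}A(\lambda)\|^2)$. For $|\lambda|<\delta$, use \textbf{N1} and substitute $y=|\lambda|/\lambda_j$. For $|\lambda|\ge\delta$, use $\lambda_j^{2d_r^0}\le1/\lambda_j$. These two ranges contribute at most
\[
\frac K{n\lambda_j}\bigg(\int_0^\infty\frac{1+\sum_ry^{-2d_r^0}}{(1+y)^2}\,dy+\int_{-\pi}^\pi\big(1+\|A(\lambda)\|^2\big)d\lambda\bigg)\le\frac Kj,
\]
because $|d_r^0|<1/2$. Summing over $j$,
\begin{equation}\label{second}
\sum_{j=1}^m\big(\E\|\zeta_j\|^2+\|\E\,\zeta_jb_j^*\|\big)\le K\log(m)^2 .
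\end{equation}

It remains to bound the partial sums of $\Xi_j:=\zeta_jb_j^*-\E\,\zeta_jb_j^*$. Under \textbf{N2}, a quadratic form $\sum_{s,t}\eps_s'c_{st}\eps_t$ has variance at most $K\sum_{s,t}\|c_{st}\|^2$. Indeed, within each of the parts $s<t$, $s>t$ and $s=t$, the centered terms are orthogonal. By truncation and Fatou's lemma, the bound extends to finite sums of products of linear forms with square summable coefficients. For a set $\mathcal S$ of indices, each entry of $\sum_{j\in\mathcal S}\zeta_jb_j^*$ is such a sum. Its coefficient array is $\sum_{j\in\mathcal S}x_jy_j^*$, where $x_j$ and $y_j$ are the coefficient sequences of a coordinate of $\zeta_j$ and of $b_j$. The $y_j$ are bounded in norm, and they are mutually orthogonal because $\E\,u_ju_k^*=0$ for $j\ne k$. The squared norm of the array is thus $\sum_{j\in\mathcal S}\|x_j\|^2\|y_j\|^2$, and
\[
\E\Big\|\sum_{j\in\mathcal S}\Xi_j\Big\|^2\le K\sum_{j\in\mathcal S}\E\|\zeta_j\|^2 .
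\]
We finish with the Rademacher--Menshov argument. Each set $\{1,\dots,v\}$ is a disjoint union of $O(\log m)$ dyadic blocks of $\{1,\dots,m\}$, and each $j$ belongs to $O(\log m)$ such blocks. By the Cauchy--Schwarz inequality and \eqref{second},
\[
\E\max_{v\le m}\Big\|\sum_{j=1}^v\Xi_j\Big\|^2\le K\log(m)\sum_{\mathcal S\text{ dyadic}}\E\Big\|\sum_{j\in\mathcal S}\Xi_j\Big\|^2\le K\log(m)^4 .
\]
Together with \eqref{second}, this gives $\rho_n=\OP(\log(m)^2)$, and hence \textbf{N4}.

Assumption \textbf{C1} is clear. Assumption \textbf{C2} follows from \eqref{split}, \eqref{trace}, the bound on $\rho_n$ and Lemma \ref{clt}, applied with $C_j=m^{-1}B_j^*WB_j$ for $j\le xm$ and $C_j=0$ otherwise. Theorems \ref{cons} and \ref{main} give the last assertion. \fim

\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
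\item Burkholder, D.L. (1973). Distribution function inequalities for martingales. \emph{Annals of Probability} 1, 19--42.
\item Dalla, V., Giraitis, L. and Hidalgo, J. (2006). Consistent estimation of the memory parameter for nonlinear time series. \emph{Journal of Time Series Analysis} 27, 211--251.
\item D\"uker, M.-C. and Pipiras, V. (2019). Asymptotic results for multivariate local Whittle estimation with applications. \emph{Proceedings of IEEE CAMSAP 2019}, 584--588.
\item Giraitis, L. and Koul, H.L. (2013). On asymptotic distributions of weighted sums of periodograms. \emph{Bernoulli} 19, 2389--2413.
\item Giraitis, L., Taniguchi, M. and Taqqu, M.S. (2017). Asymptotic normality of quadratic forms of martingale differences. \emph{Statistical Inference for Stochastic Processes} 20, 315--327.
\item K\"unsch, H.R. (1987). Statistical aspects of self-similar processes. \emph{Proceedings of the First World Congress of the Bernoulli Society} 1, 67--74.
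\item Lindeberg, J.W. (1922). Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. \emph{Mathematische Zeitschrift} 15, 211--225.
\item Lobato, I.N. (1999). A semiparametric two-step estimator in a multivariate long memory model. \emph{Journal of Econometrics} 90, 129--153.
\item Mossel, E., O'Donnell, R. and Oleszkiewicz, K. (2010). Noise stability of functions with low influences: invariance and optimality. \emph{Annals of Mathematics} 171, 295--341.
\item Oppenheim, A. (1930). Inequalities connected with definite Hermitian forms. \emph{Journal of the London Mathematical Society} 5, 114--119.
\item Pumi, G. and Lopes, S.R.C. (2013). A semiparametric estimator for long-range dependent multivariate processes. arXiv:1305.5232.
\item Robinson, P.M. (1995a). Log-periodogram regression of time series with long range dependence. \emph{Annals of Statistics} 23, 1048--1072.
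\item Robinson, P.M. (1995b). Gaussian semiparametric estimation of long range dependence. \emph{Annals of Statistics} 23, 1630--1661.
\item Robinson, P.M. (2008). Multiple local Whittle estimation in stationary systems. \emph{Annals of Statistics} 36, 2508--2530.
\item Rotar', V.I. (1979). Limit theorems for polylinear forms. \emph{Journal of Multivariate Analysis} 9, 511--530.
\item Shimotsu, K. (2007). Gaussian semiparametric estimation of multivariate fractionally integrated processes. \emph{Journal of Econometrics} 137, 277--310.
\end{list}

\end{document}
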